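# The Exact Limit of Adversarial Robustness in Sobolev Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax sup-norm risk, including its constant, for estimating a function with $\|f''\|_2\le L$ from $n$ equispaced noisy samples, $q$ of which are rewritten by an adversary. Moradi, Akbarinodehi and Maddah-Ali placed the cost of corruption between the orders $(q/n)^2$ and $(q/n)^{6/5}$, with the upper bound coming from the cubic smoothing spline. We prove that for $n^{3/8}\log^{5/8}n\ll q\ll n$ the risk is asymptotic to $C_\star L^{4/5}(Dq/n)^{6/5}$. Here $D$ is an explicit scale of the responses, and $C_\star\approx2.270$ is given in radicals.

For bounded responses, the optimally tuned spline exceeds this limit by an exact factor, approximately $1.692$. The limit is attained by a square-wave kernel with infinitely many sign changes, Fuller's chattering control, and every asymptotically optimal linear smoother must reproduce this kernel at the endpoint. For Gaussian noise we find the exact risk for every $q=o(n)$.

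## 1 Introduction

A regression method that pools responses from untrusted sources must cope with some of them being forged. For a nonparametric target this is delicate, because the adversary can spend its whole budget in one small region.

Moradi, Akbarinodehi and Maddah-Ali [1] studied this problem on the second-order Sobolev space. For the squared sup-norm error they give the upper bound $n^{-3/5}+(q/n)^{6/5}$, using the cubic smoothing spline, and the minimax lower bound $(\log n/n)^{3/4}+(q/n)^2$. They conclude that the spline is optimal in the sense that it remains consistent for all $q=o(n)$. This leaves open how much accuracy any other method can gain.

We answer that question up to a factor $1+o(1)$. There are three contributions.

- **The exact limit (Theorems 1 and 2).** When corruption dominates, the minimax risk is asymptotic to $C_\star L^{4/5}(Dq/n)^{6/5}$. The same $C_\star$ applies to bounded responses with an unknown noise law, and to unbounded corruptions with any known noise density of bounded variation.
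- **The spline's exact loss, and the necessity of chattering (Theorem 3).** For bounded responses, the spline's risk can be reduced by about $41\%$ and no further. A linear smoother that achieves the full reduction must have an unbounded number of sign changes in its weights.
- **All sublinear budgets (Theorem 4).** For Gaussian noise the exact risk is the larger of two terms. One comes from an attack at an endpoint. The other comes from an attack that exploits a large noise fluctuation in the interior. They cross at a single threshold of order $n^{3/8}\log^{5/8}n$.

Section 2 sets up the models and Section 3 states the results. Section 4 lists numerical values and Section 5 discusses earlier work. The appendices contain full proofs.

**Notation.** We write $a\sim b$ if $a/b\to1$, and $a\ll b$ if $a/b\to0$, as $n\to\infty$. The space $\mathcal W^2$ consists of functions with $f,f',f''\in L_2$, and $d_H$ is Hamming distance. A vector $y\in\mathbb R^n$ is also read as the step function $y(u)=y_{\lceil nu\rceil}$ on $(0,1]$.

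## 2 Problem Formulation

Fix $L,M>0$ and let
$$\mathcal F=\{f\in\mathcal W^2([0,1]):\ \|f''\|_2\le L,\ \|f\|_\infty\le M\}.$$
Every $f\in\mathcal F$ is $(2M+L)$-Lipschitz. As in the lower bound of [1], the design is $x_i=i/n$. The clean responses are $y_i=f(x_i)+\varepsilon_i$, with i.i.d. noise. The adversary sees them and presents a vector $\tilde y$ with $d_H(\tilde y,y)\le q$.

We consider two models, each with a scale $D$.

- **Model B (bounded responses).** The noise is centered and its law is unknown. All clean and corrupted responses lie in $[-M,M]$. Put $D=2M$.
- **Model K (known noise).** The noise has a known density $p$ of finite essential total variation $V(p)$. Corrupted values are arbitrary. Put $D=2/V(p)$. For $N(0,\sigma^2)$ noise, $D=\sqrt{2\pi}\,\sigma$.

We use the metric $R_\infty$ of [1]:
$$R(\hat f)=\sup\ \mathbb E\Big[\sup_{\tilde y}\|\hat f-f\|_\infty^2\Big],\qquad R^*=\inf_{\hat f}R(\hat f).$$
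The first supremum runs over $f\in\mathcal F$ and, in Model B, over the admissible noise laws. Estimators may depend on $q$, $L$ and $M$. We say that *corruption dominates* if
$$n^{3/8}\log^{5/8}n\ll q\ll n.\tag{1}$$

## 3 Main Results

Let $\rho\in(0,1)$ solve $\rho+1/\rho=(3+\sqrt{33})/2$, and set
$$b=\sqrt{\frac{1+\rho^2}{2}},\qquad J=\frac2{15}+\frac{3+6b^2-b^4}{60b},\qquad C_\star=\frac{25}9\Big(\frac{9J}4\Big)^{2/5}.$$
With $\delta=Dq/n$, define
$$r_n=\inf_{h>0}\Big(L\sqrt J\,h^{3/2}+\frac\delta h\Big),\qquad\text{so that}\quad r_n^2=C_\star L^{4/5}\delta^{6/5}.\tag{2}$$
For $q\ge1$ the minimizer is $h_n=(2\delta/(3L\sqrt J))^{2/5}$.

Let $t_0=0$, $t_1=1+b$, and $t_{k+1}=t_k+b(1+\rho)\rho^{k-1}$ for $k\ge1$. These points increase to $T=1+2b/(1-\rho)$. The *chattering kernel* is
$$K_\star(t)=(-1)^k\ \text{ on }[t_k,t_{k+1}),\qquad K_\star=0\ \text{ outside }[0,T).$$
It defines the linear smoother
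$$\hat f_\star(x)=\int K_\star(t)\,\tilde y(x\pm h_nt)\,dt,$$
with the plus sign for $x\le1/2$ and the minus sign otherwise.

**Theorem 1 (Upper Bound).** *Assume (1). In Model B, $R(\hat f_\star)\le(1+o(1))r_n^2$. In Model K, $R^*\le(1+o(1))r_n^2$.*

The proof is in Appendix A. The two terms in (2) bound the bias of $\hat f_\star$ and the effect of the adversary. In Model K we apply the same kernel to a bounded transform of residuals.

**Theorem 2 (Lower Bound).** *In both models, if $1\ll q\ll n$, then $R^*\ge(1-o(1))r_n^2$.*

The proof is in Appendix B. It uses a piecewise quartic $g$ with $g''''=-K_\star$ and $\operatorname{sign}g=K_\star$. The first relation makes the bias bound tight, and the second makes the corruption bound tight. Samples from rescaled copies of $g$ and $-g$ can then be corrupted into the same vector.

**Corollary 1 (Exact Minimax Risk).** *Under (1), in both models, $R^*\sim C_\star L^{4/5}(Dq/n)^{6/5}$.*

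Next consider linear smoothers $\hat f(x)=\sum_iw_i(x)\tilde y_i$ with deterministic weights. The *endpoint kernel* of such a smoother is $K_n(t)=nh_nw_{\lceil nh_nt\rceil}(0)$ for $0<t\le1/h_n$, and zero for larger $t$. One example is the smoothing spline $\hat f_\lambda$, which minimizes $\frac1n\sum_i(u(x_i)-\tilde y_i)^2+\lambda\|u''\|_2^2$ over $u\in\mathcal W^2$.

**Theorem 3 (Linear Smoothers).** *Consider Model B under (1).*

*(i) The smoothing spline satisfies*
$$\inf_{\lambda>0}R(\hat f_\lambda)\sim J^{-2/5}R^*,$$
*and $\lambda=4(2\delta/(3L))^{8/5}$ attains this asymptotically.*

*(ii) If a sequence of linear smoothers has $R(\hat f)\sim R^*$, then $\int_0^T|K_n-K_\star|\to0$. In particular, the number of sign changes in $w_1(0),\dots,w_n(0)$ tends to infinity.*

The proof is in Appendix C. It tests a weak limit of the endpoint kernels against an attack that flips the most influential noise values.

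Finally, we remove the lower restriction in (1) for Gaussian noise. By rescaling, we may take unit variance. Put
$$\ell_n=\Big(\frac{\log n}{2n}\Big)^{1/4},\qquad \tau_n=\frac{q}{n\ell_n^{5/2}}.$$
Let $Z\sim N(0,1)$. For $\tau\ge0$, let $\omega(\tau)$ be the supremum of $\phi(0)$ over compactly supported $\phi\in\mathcal W^2(\mathbb R)$ such that $\|\phi''\|_2\le L$ and, for some $c\in[0,\infty]$,
$$\int\mathbb E\big[\min(|\phi(t)Z|,c)^2\big]dt\le1,\qquad\int\mathbb E(|\phi(t)Z|-c)_+\,dt\le4\tau.\tag{3}$$

**Theorem 4 (All Sublinear Budgets).** *In Model K with standard Gaussian noise, for every sequence $q=o(n)$,*
$$R^*\sim\max\Big\{r_n^2,\ \tfrac14\ell_n^3\,\omega(\tau_n)^2\Big\}.$$
*The function $\omega$ is positive, finite, continuous and strictly increasing. There is $\tau_\star=\tau_\star(L)\in(0,\infty)$ such that the first term is at least the second exactly when $\tau_n\ge\tau_\star$.*

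The proof is in Appendix D. Condition (3) splits the effect of a bump into a part that noise imitates at some location and a part that the adversary supplies. The matching estimator uses the fact that $f''$ has appreciable energy in only boundedly many windows, where the noise is unlikely to be extreme.

**Corollary 2 (When Corruption Is Free).** *In the setting of Theorem 4, $R^*$ is asymptotic to the uncorrupted minimax risk if and only if $q\ll n^{3/8}\log^{5/8}n$.*

## 4 Numerical Values

The numbers below are evaluations of the formulas, not simulations.

| Quantity | Value |
|---|---|
| $\rho$, $J$ | $0.24212$, $0.26839$ |
| $t_1,t_2,t_3,T$ | $1.728$, $2.631$, $2.850$, $2.920$ |
| Minimax constant $C_\star$ | $2.270$ |
| Spline constant $C_\star J^{-2/5}$ | $3.842$ |
| Risk ratio $J^{-2/5}$ | $1.692$ |
| Ratio of budgets at equal risk, $J^{-1/3}$ | $1.550$ |

At equal risk, $\hat f_\star$ therefore withstands $55\%$ more corruptions than the spline.

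Exact optimality among linear smoothers needs all the sign changes, but most of the gain comes from the first. Take the kernel equal to $1$ on $[0,1+2^{-1/2})$ and to $-1$ on $[1+2^{-1/2},1+2^{1/2})$. The proof of Theorem 1 applies with $J$ replaced by $\frac2{15}+\frac{23}{30}2^{-5/2}$, and gives asymptotic risk below $1.001R^*$.

## 5 Related Work

The closest work is [1]. Its authors later obtained the upper bound $O((q/n)^{6/5})$ for spline decoding in coded computing [2]. Zhao and Wan [3] found rates, up to logarithms, for Lipschitz regression under the same type of attack. Du et al. [4] treat randomly placed outliers, and Li and Neykov [5] treat $L_2$ risk when entire sample pairs can be replaced. These results concern rates rather than exact constants.

Exact sup-norm constants for clean Hölder regression are due to Korostelev [6] and Donoho [7], who connected them to optimal recovery. We follow that viewpoint. We also borrow total-variation lower bounds [3, 8], clipped scores and likelihood ratios [9], one-step estimation [10], the mixture method for detecting a bump at an unknown location [11], and the reproducing-kernel treatment of splines [12].

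The chattering control is Fuller's [13]. Lemma 1 below implies the sharp half-line inequality $|\phi(0)|\le\sqrt{C_\star}\|\phi''\|_2^{2/5}\|\phi\|_1^{3/5}$. Such inequalities and their duality are classical [14]. We claim no novelty for that lemma and prove it only for completeness.

Fuller's problem also arises in clean regression with a bounded second derivative [15, 16]. There the optimal kernel is the continuous, rapidly damped *state* of the control problem. Here it is the undamped *control*.

## 6 Conclusion

The exponent $6/5$ in [1] cannot be improved. For bounded responses, the spline's constant can be improved by exactly the factor $J^{-2/5}$, and a linear smoother must chatter to do so. Our results concern the equispaced design and sup-norm loss. We do not determine the exact constant for $L_2$ loss.

## References

[1] P. Moradi, H. Akbarinodehi, M. A. Maddah-Ali. Adversarial robustness of nonparametric regression. NeurIPS 2025; arXiv:2505.17356.

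[2] P. Moradi, H. Akbarinodehi, M. A. Maddah-Ali. Learning-theoretic foundation for general coded computing: the adversarial setting. arXiv:2610.27440.

[3] P. Zhao, Z. Wan. Robust nonparametric regression under poisoning attack. arXiv:2305.16771.

[4] S. Du, Y. Wang, S. Balakrishnan, P. Ravikumar, A. Singh. Robust nonparametric regression under Huber's ε-contamination model. arXiv:1805.10406.

[5] Y. Li, M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

[6] A. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38, 1993.

[7] D. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99, 1994.

[8] M. Chen, C. Gao, Z. Ren. A general decision theory for Huber's ε-contamination model. arXiv:1511.04144.

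[9] P. Huber. *Robust Statistics*. Wiley, 1981.

[10] P. Bickel. One-step Huber estimates in the linear model. *JASA* 70, 1975.

[11] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

[12] P. Eggermont, V. LaRiccia. Uniform error bounds for smoothing splines. arXiv:math/0612776.

[13] A. T. Fuller. Relay control systems optimized for various performance criteria. *Proc. First IFAC Congress*, 1960.

[14] G. Magaril-Il'yaev. Inequalities for derivatives, and duality. *Trudy Mat. Inst. Steklov.* 161, 1983.

[15] L. Zhao. Minimax linear estimation in a white noise problem. *Ann. Statist.* 25, 1997.

[16] W. Y. Gao. Minimax linear estimation at a boundary point. *J. Multivariate Anal.* 165, 2018.

[17] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.

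## Appendix A. Proof of Theorem 1

**Lemma 1.** *There is $g\in C^3[0,\infty)$, vanishing on $[T,\infty)$, with $K_\star g=|g|$ and*
$$\phi(0)=\int_0^\infty K_\star\phi+\int_0^\infty g''\phi''\qquad\text{for all }\phi\in\mathcal W^2([0,T]).\tag{4}$$
*Moreover, $\|g''\|_2^2=J$, $\|g\|_1=\frac32J$ and $g(0)=\frac52J$.*

*Proof.* Let
$$U(v)=-\frac{v^4}{24}+\frac{v^2}4+Av+\frac18,\qquad A=-\frac{3+6b^2-b^4}{24b}.$$
Then $U(b)=0$, $U''=(1-v^2)/2$ and $U'''=-v$. Direct expansion gives
$$U=\tfrac12(U'')^2-U'U'''.\tag{5}$$

The equation $U(-b/\rho)=0$ reduces to $b^4(1-\rho+\rho^2)=6b^2\rho^2+3\rho^3$. With $\theta=\rho+1/\rho$ and $b^2=\rho\theta/2$, this reads $(\theta+2)(\theta^2-3\theta-6)=0$, which holds by the choice of $\rho$.

By (5), $(U/v)'=-(U'')^2/(2v^2)$, so $U$ has at most one root on each side of zero. Since $U(0)>0$, we have $U>0$ on $(-b/\rho,b)$. This interval contains $-1$. Furthermore,
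$$U^{(j)}(b)=-\rho^{4-j}U^{(j)}(-b/\rho),\qquad j=0,1,2,3.\tag{6}$$
The cases $j=0,3$ are immediate. The case $j=2$ is $2b^2=1+\rho^2$. The case $j=1$ then follows from (5) at the two roots.

Define
$$g(t)=(-\rho^4)^k\,U\big(b+(t-t_{k+1})/\rho^k\big)\quad\text{on }[t_k,t_{k+1}],$$
and $g=0$ on $[T,\infty)$. The argument of $U$ runs over $[-1,b]$ for $k=0$, and over $[-b/\rho,b]$ for $k\ge1$. Hence $K_\star g=|g|$. By (6), the pieces match to third order, and these derivatives tend to zero at $T$. Also $g''''=-K_\star$ almost everywhere, $g''(0)=0$ and $g'''(0)=1$. Two integrations by parts give (4).

Identity (5) rescales to $|g|=\frac12(g'')^2-g'g'''$. Integrating gives $\|g\|_1=\frac32\|g''\|_2^2$. Taking $\phi=g$ in (4) then gives $g(0)=\frac52\|g''\|_2^2$. Finally, $g(0)=U(-1)=\frac13-A=\frac52J$. ∎

In particular, $\int K_\star=1$ and $\int tK_\star=0$.

In all upper bounds we treat $x\le1/2$, the other half being symmetric. Implied constants are uniform over $f$, and over the noise law in Model B.

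**Lemma 2.** *Let $n^{-1/2}\le h\le1$. Let $\Phi(x,t,z)$ be bounded by $C$, zero for $|t|>C$, and $Cn$-Lipschitz in $x$, with $\mathbb E\Phi(x,t,\varepsilon_1)=0$. With probability $1-O(n^{-2})$,*
$$\sup_x\Big|\int\Phi(x,t,\varepsilon(x+ht))\,dt\Big|=O\Big(\sqrt{\tfrac{\log n}{nh}}\Big),$$
*where $x$ ranges over points whose integration window lies in $[0,1]$.*

*Proof.* For fixed $x$, the integral is a sum of $O(nh)$ independent centered terms of size $O(1/(nh))$, one for each design cell. Each term is $O(n)$-Lipschitz in $x$. Apply Hoeffding's inequality on a grid of mesh $n^{-3}$. ∎

**Model B.** Put $h=h_n$. Condition (1) gives $\sqrt{\log n/(nh)}\ll h^{3/2}\asymp r_n$.

By (4) and Cauchy–Schwarz, the bias of $\hat f_\star$ is at most $L\sqrt Jh^{3/2}+O(1/n)$. Corruption changes the integrand by at most $2M$ on a set of measure at most $q/(nh)$, so it contributes at most $\delta/h$. By Lemma 2, the noise contributes $o(r_n)$ outside an event of probability $O(n^{-2})$. On that event the error is still bounded. Now (2) gives the claim.

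**Model K.** Call $\Psi(t,z)$ a *score* if:

- it vanishes for $t$ outside a compact interval $I\ni0$;
- $\Psi$, $\partial_z\Psi$ and $\partial_z^2\Psi$ are bounded, and $\mathbb E\Psi(t,\varepsilon_1)=0$;
- $K_\Psi(t):=\mathbb E\,\partial_z\Psi(t,\varepsilon_1)$ satisfies $\int K_\Psi=1$ and $\int tK_\Psi=0$.

Taylor's formula defines a function $P_\Psi$, supported in $I$ and linear in $\Psi$, by
$$\int K_\Psi\phi=\phi(0)\int K_\Psi+\phi'(0)\int tK_\Psi+\int P_\Psi\phi''.\tag{7}$$
Write $\operatorname{osc}\Psi=\sup_{t,z,z'}|\Psi(t,z)-\Psi(t,z')|$ and $\xi_\Psi(x)=\int\Psi(t,\varepsilon(x+ht))\,dt$.

Since $p$ has bounded variation, it is essentially bounded away from zero near some point $z_0$. Split $[0,1]$ into $\lfloor1/h\rfloor$ equal blocks. Let $m(x)$ be the empirical quantile of level $\mathbb P(\varepsilon_1\le z_0)$ of the values $\tilde y_i-z_0$ in the block containing $x$. Define
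$$S_\Psi(x)=m(x)+\int\Psi\big(t,\tilde y(x+ht)-m(x)\big)\,dt.$$

**Lemma 3.** *Fix a score $\Psi$. Suppose $h\to0$, $q/n=O(h^{5/2})$ and $\log n/n=O(h^4)$. With probability $1-O(n^{-2})$, for all admissible $\tilde y$ and all $x$ with $x+hI\subset[0,1]$,*
$$|S_\Psi(x)-f(x)|\le h^{3/2}\|P_\Psi\|_2\|f''\|_{L_2(x+hI)}+\frac q{nh}\operatorname{osc}\Psi+|\xi_\Psi(x)|+O(h^2).$$

*Proof.* In every block, the fractions of noise values below $z_0\pm h$ are within $O(h^{3/2})$ of their expectations, by Hoeffding's inequality. Those expectations differ from the quantile level by at least a constant times $h$. The adversary changes a fraction $O(h^{3/2})$ of the block, and $f$ varies by $O(h)$ on it. Hence $e:=f(x)-m(x)=O(h)$, uniformly in $x$ and $\tilde y$.

Keeping $m(x)$ fixed, replace $\tilde y$ by $y$ in the integral. This costs at most $\frac q{nh}\operatorname{osc}\Psi$. Put $d(t)=f(x+ht)-f(x)=O(h)$. By Taylor expansion, the new integral is
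$$\xi_\Psi(x)+\int\partial_z\Psi(t,\varepsilon(x+ht))\,(d(t)+e)\,dt+O(h^2).$$
Apply Lemma 2 to $\partial_z\Psi-K_\Psi$ and to $(\partial_z\Psi-K_\Psi)d/h$. Since $e$ does not depend on $t$, we may replace $\partial_z\Psi$ by $K_\Psi$ at cost $O(h^{5/2})$. The term $e\int K_\Psi=e$ cancels the error of $m(x)$. Finally, (7) and Cauchy–Schwarz bound $\int K_\Psi d$. ∎

Fix $\eta>0$. We have $V(p)=\sup\{\int\psi'p:\psi\in C_c^\infty,\ |\psi|\le1\}$. After centering and rescaling, there is therefore a smooth $\psi$ with bounded derivatives such that
$$\mathbb E\psi(\varepsilon_1)=0,\qquad\mathbb E\psi'(\varepsilon_1)=1,\qquad\sup\psi-\inf\psi\le(1+\eta)D.$$
Take $\Psi(t,z)=K_\star(t)\psi(z)$ and $h=h_n$. By (4), $P_\Psi=-g''$. Lemmas 2 and 3 bound the error by $(1+\eta+o(1))r_n$ with probability $1-O(n^{-2})$. Clip the estimate to $[-M,M]$ and let $\eta\downarrow0$. This proves Theorem 1. ∎

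## Appendix B. Proof of Theorem 2

**Lemma 4.** *Let $f_1,f_2\in\mathcal F$, possibly drawn at random from a finite set, satisfy $\|f_1-f_2\|_\infty\ge2r$. Suppose admissible clean samples $y^1,y^2$ from them can be coupled so that $d_H(y^1,y^2)\le2q$ with probability $1-o(1)$. Then $R^*\ge(1-o(1))r^2$.*

*Proof.* On that event, form $\tilde y$ by taking half of the disagreeing coordinates from each sample. It is an admissible corruption of both, in either model. The two errors of any estimate computed from $\tilde y$ sum to at least $2r$, so their squares sum to at least $2r^2$. Take expectations. ∎

Put $h=h_n$ and $a=Lh^{3/2}/\sqrt J$. Then
$$\delta/h=\tfrac32Ja,\qquad r_n=\tfrac52Ja.\tag{8}$$
By Lemma 1, the function $f_n(x)=ag(x/h)$ satisfies, for large $n$,
$$\|f_n''\|_2=L,\qquad\|f_n\|_1=\delta,\qquad f_n(0)=r_n,$$
and $\|f_n\|_\infty\to0$. Fix $\eta\in(0,1)$ and take $f_{1,2}=\pm(1-\eta)f_n$.

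In Model K use the given density $p$. In Model B let $p$ be uniform on $[-M_n,M_n]$, where $M_n=M-\|f_n\|_\infty$. In both cases $V(p)=(2+o(1))/D$.

The shifts of $p$ by $\theta$ and $-\theta$ are at total variation distance at most $|\theta|V(p)$. Couple the coordinates independently and maximally. Since $nh\to\infty$, the expected number of disagreements is at most
$$(1-\eta)V(p)\sum_i|f_n(x_i)|=(1-\eta+o(1))\,2q.$$
Its variance is at most its mean, and $q\to\infty$. So Chebyshev's inequality shows that Lemma 4 applies with $r=(1-\eta)r_n$. Let $\eta\downarrow0$. ∎

## Appendix C. Proof of Theorem 3

Keep $h$ and $a$ from Appendix B. A *test function* is a compactly supported member of $\mathcal W^2([0,\infty))$.

**Lemma 5.** *Suppose linear smoothers satisfy $R(\hat f)^{1/2}\le(\gamma+o(1))a$. Along a subsequence there are functions $\bar K_n$ and numbers $B_n\to B<\infty$ such that $\|K_n-\bar K_n\|_1\to0$, $|\bar K_n|\le B_n$, and $\bar K_n\to K$ weak-star in $L_\infty$. Every test function with $\|\phi''\|_2^2\le J$ satisfies*
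$$\phi(0)-\int K\phi+\tfrac32JB\le\gamma.\tag{9}$$

*Proof.* Write $w_i=w_i(0)$. Let $\mathcal A$ index the $3q$ largest values of $|w_i|$, and put $B_n=nh\min_{\mathcal A}|w_i|$. Obtain $\bar K_n$ by setting these weights to zero.

With $f=0$ and no noise, the adversary can cause error at least $\frac M3\sum_{\mathcal A}|w_i|$. Hence $\|K_n-\bar K_n\|_1=\sum_{\mathcal A}|w_i|\to0$.

Now take $f=a\phi(\cdot/h)$, and noise equal to $\pm(M-\|f\|_\infty)$ with equal probabilities. The adversary flips the noise at as many indices $i\in\mathcal A$ with $w_i\varepsilon_i>0$ as it can. If $B_n>0$, the expected number of flips is $(1-o(1))q$. Jensen's inequality gives
$$R(\hat f)^{1/2}\ge\mathbb E[f(0)-\hat f(0)]\ge f(0)-\sum_iw_if(x_i)+(1-o(1))B_n\delta/h.$$
Taking $\phi=0$ shows that $B_n$ is bounded. Pass to a subsequence on which $B_n$ and $\bar K_n$ converge. Then $\sum_iw_if(x_i)=a(\int K\phi+o(1))$, and (8) gives (9). ∎

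### Part (ii)

Here $\gamma=\frac52J$. Taking $\phi=g$ in (9) gives $\int Kg\ge B\|g\|_1$. Since $|K|\le B$, equality holds.

Thus $g$ maximizes the linear functional $\Lambda(\phi)=\phi(0)-\int K\phi$ subject to $\|\phi''\|_2\le\|g''\|_2$. Differentiating along $g+s\phi$ and using (4) gives, for some constant $c$,
$$\Lambda(\phi)=c\int g''\phi''=c\Big(\phi(0)-\int K_\star\phi\Big).$$
Both kernels are bounded, so $c=1$ and $K=K_\star$. The equality $\int Kg=B\|g\|_1$ then gives $B=1$. Consequently
$$\int_0^T|\bar K_n-K_\star|\le\int_0^T(B_n-K_\star\bar K_n)+T|B_n-1|\to0.$$
The argument applies to every subsequence, which proves (ii).

### The spline's weights

Put $s=\lambda^{1/4}$, and suppose for now that $s\to0$ and $ns\to\infty$. Given $x$, let
$$I_n=[-x/s,(1-x)/s],\qquad\nu_n=\frac1{ns}\sum_i\delta_{(x_i-x)/s},$$
where $\delta_t$ denotes a point mass. Define $G_{n,x}\in\mathcal W^2(I_n)$ by
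$$\int G_{n,x}\phi\,d\nu_n+\int_{I_n}G_{n,x}''\phi''=\phi(0)\qquad(\phi\in\mathcal W^2(I_n)).\tag{10}$$
The spline's normal equations give $w_i(x)=G_{n,x}((x_i-x)/s)/(ns)$.

Write $\|u\|^2=\int(u^2+u''^2)$. On intervals of length at least one, this norm uniformly controls $\|u'\|_2$, $\|u\|_\infty$ and $\|u'\|_\infty$. Hence
$$\Big|\int u\phi\,d\nu_n-\int_{I_n}u\phi\Big|\le\frac{\|(u\phi)'\|_1}{ns}=o(1)\|u\|\|\phi\|.\tag{11}$$

Let $x=x_n\le1/2$ with $x_n/s\to\alpha\in[0,\infty]$. Let $G_\alpha$ represent evaluation at zero for the norm $\|\cdot\|$ on $(-\alpha,\infty)$.

By (10) and (11), $G_{n,x}$ is bounded in $\mathcal W^2$, and each local weak limit solves the equation defining $G_\alpha$. So $G_{n,x}\to G_\alpha$ locally uniformly, and
$$\|G_{n,x}\|^2=G_{n,x}(0)+o(1)\to G_\alpha(0)=\|G_\alpha\|^2.$$
Both summands of the norm are weakly lower semicontinuous. It follows that $\|G_{n,x}''\|_2\to\|G_\alpha''\|_2$.

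Integration by parts verifies that
$$G_0(t)=\sqrt2e^{-t/\sqrt2}\cos(t/\sqrt2),\qquad\|G_0''\|_2^2=\sqrt2/4.$$
The endpoint is the worst case, in the sense that
$$G_\alpha(0)\le\sqrt2,\qquad\|G_\alpha''\|_2^2\le\sqrt2/4.\tag{12}$$
For the first bound, use $G_\alpha(0)=\sup_uu(0)^2/\|u\|^2$ and restrict $u$ to $[0,\infty)$.

For the second, note that $G_\alpha$ has the least norm among functions with its value at zero. Comparing it with $G_\alpha(\theta\,\cdot)$ for $0<\theta\le1$ gives
$$\theta^{-1}\|G_\alpha\|_2^2+\theta^3\|G_\alpha''\|_2^2\ge\|G_\alpha\|_2^2+\|G_\alpha''\|_2^2.$$
Letting $\theta\uparrow1$ yields $3\|G_\alpha''\|_2^2\le\|G_\alpha\|_2^2$. Hence $\|G_\alpha''\|_2^2\le G_\alpha(0)/4$.

### Part (i), upper bound

Let $s\asymp h$. By a subsequence argument, (12) holds for $G_{n,x}$ up to $o(1)$, uniformly in $x$. Equation (10) therefore bounds the bias by $(2^{-3/4}+o(1))Ls^{3/2}$.

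The function $G_{n,x}((x'-x)/s)$ is a symmetric positive semidefinite kernel in $(x,x')$, so it is bounded by its largest diagonal value. Corruption thus contributes at most $(\sqrt2+o(1))\delta/s$.

We also have $\sum_iw_i(x)^2=O(1/(ns))$. By symmetry of the kernel, each $w_i$ is $O(1/(ns^2))$-Lipschitz. Hoeffding's inequality on a grid makes the noise uniformly $o(r_n)$, outside an event of probability $O(n^{-2})$. That event is negligible because the squared error is always $O(1/s)$. Therefore
$$R(\hat f_\lambda)^{1/2}\le(1+o(1))\Big[L(s/\sqrt2)^{3/2}+\frac{\delta}{s/\sqrt2}\Big].$$
At $s=\sqrt2(2\delta/(3L))^{2/5}$, the bracket equals $J^{-1/5}r_n$.

### Part (i), lower bound

Take any sequence of parameters $\lambda$ satisfying the hypothesis of Lemma 5 along a subsequence. We may assume $s/h\to\kappa\in[0,\infty]$.

For a test function $\phi$, let $u_n$ be the spline fit to the values $\phi(x_i/h)$, written in the variable $t=x/h$. Then $u_n(0)\to\int K\phi$. The function $u_n$ minimizes
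$$\int(u-\phi)^2d\nu_n+(s/h)^4\|u''\|_2^2,$$
where $\nu_n$ is now taken at $x=0$ and scale $h$. Estimate (11) holds at this scale as well.

*If $\kappa=0$,* comparison with $u=\phi$ and (11) give $\|u_n''\|_2=O(1)$ and $\|u_n-\phi\|_2\to0$. Hence $\int K\phi=\phi(0)$ for all $\phi$. This is impossible for bounded $K$.

*If $\kappa=\infty$,* comparison with $u=0$ gives $\|u_n''\|_2\to0$ and $\|u_n\|_2=O(1)$. Every local limit is affine and square integrable on the half-line, hence zero. Thus $K=0$, and (9) fails for $\phi=H^{3/2}g(\cdot/H)$ with $H$ large.

So $0<\kappa<\infty$ and $K=G_0(\cdot/\kappa)/\kappa$. In particular, $B\ge\sqrt2/\kappa$ and $\phi(0)-\int K\phi=\kappa^4\int K''\phi''$. Let $\phi$ run through normalized cutoffs of $K$ in (9). With $k=\kappa/\sqrt2$, we obtain
$$\gamma\ge\sqrt J\,k^{3/2}+\frac{3J}{2k}\ge\tfrac52J^{4/5}.$$
By (8), $\frac52J^{4/5}a=J^{-1/5}r_n$. This proves Theorem 3. ∎

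## Appendix D. Proof of Theorem 4

Let $\mu$ be the product of Lebesgue measure in $t$ and standard Gaussian measure in $z$. The $L_1$ and $L_2$ norms of functions of $(t,z)$ refer to $\mu$. Call a score *smooth* if it lies in $C_c^\infty(\mathbb R^2)$ and is odd in $z$. For a smooth score, $K_\Psi(t)=\mathbb E[Z\Psi(t,Z)]$ and $\operatorname{osc}\Psi=2\|\Psi\|_\infty$.

The dilation $\Psi\mapsto H^{-1}\Psi(t/H,z)$ preserves scores. It multiplies $\|P_\Psi\|_2$, $\|\Psi\|_2$ and $\|\Psi\|_\infty$ by $H^{3/2}$, $H^{-1/2}$ and $H^{-1}$, respectively.

Put $\beta(\tau)=\sqrt{C_\star}L^{2/5}(\sqrt{2\pi}\tau)^{3/5}$, so that $r_n=\ell_n^{3/2}\beta(\tau_n)$. We claim that
$$\inf\big\{L\|P_\Psi\|_2+2\tau\|\Psi\|_\infty:\ \Psi\text{ a smooth score supported in }t>0\big\}\le\beta(\tau).\tag{13}$$
To see this, mollify $K_\star$ to the right. Restore its zero first moment by adding a small multiple of a fixed function in $C_c^\infty(0,\infty)$ with integral $0$ and first moment $1$. Multiply by a smooth, odd, compactly supported $\psi(z)$ with $\mathbb E[Z\psi(Z)]=1$ and $\|\psi\|_\infty$ close to $\sqrt{\pi/2}$. Dilating and using (2) gives (13).

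### Duality

**Lemma 6.** *With the infimum taken over smooth scores,*
$$\omega(\tau)=\inf_\Psi N(\Psi),\qquad N(\Psi):=L\|P_\Psi\|_2+\|\Psi\|_2+4\tau\|\Psi\|_\infty.$$

*Proof.* For compactly supported $\phi$, condition (3) is equivalent to the existence of a decomposition
$$u(t,z):=\phi(t)z=u_1+u_2,\qquad\|u_1\|_1\le4\tau,\quad\|u_2\|_2\le1.\tag{14}$$
Given (3), let $u_2$ be $u$ clipped to $[-c,c]$. Conversely, suppose (14) holds. If $u_1=0$, take $c=\infty$. If $\|u_1\|_1\ge\|u\|_1$, take $c=0$. Otherwise choose $c$ with $\|(|u|-c)_+\|_1=\|u_1\|_1$, and integrate the pointwise inequality
$$\tfrac12\min(|u|,c)^2+c(|u|-c)_+\le\tfrac12u_2^2+c|u_1|.$$

For feasible $\phi$, (7) and (14) give $\phi(0)=\int\Psi u\,d\mu-\int P_\Psi\phi''\le N(\Psi)$. Thus $\omega(\tau)\le w:=\inf N$.

For the converse, consider the vector space of $\Psi\in C_c^\infty$ that are odd in $z$ and satisfy $\int tK_\Psi=0$. On it, $w|\int K_\Psi|\le N(\Psi)$. Apply Hahn–Banach to its image under $\Psi\mapsto(P_\Psi,\Psi,\Psi)$ in $L_2(\mathbb R)\times L_2(\mu)\times C_0(\mathbb R^2)$. We obtain $v$, $u_2$ and a signed measure $\nu$, of norms at most $L$, $1$ and $4\tau$, such that
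$$w\int K_\Psi+\int vP_\Psi=\int\Psi u_2\,d\mu+\int\Psi\,d\nu.$$
We may take $u_2$ and $\nu$ odd in $z$. Adding $w'\int tK_\Psi$ on the left, for a suitable constant $w'$, extends the identity to all odd $\Psi\in C_c^\infty$.

Define $\phi$ by $\phi(0)=w$, $\phi'(0)=w'$ and $\phi''=v$. By (7), $\nu=(\phi(t)z-u_2)\mu$. Hence (14) holds.

It remains to obtain compact support. By (14), the norms $\|\phi\|_{L_1[k,k+1]}$, $k\in\mathbb Z$, are square summable. On a unit interval, the $\mathcal W^2$ norm is bounded by a constant times $\|\phi\|_{L_1}+\|\phi''\|_{L_2}$. Hence $\phi\in\mathcal W^2(\mathbb R)$. Multiplying by widening smooth cutoffs with values in $[0,1]$ preserves (14) and converges in $\mathcal W^2$. Rescaling by factors increasing to one restores $\|\phi''\|_2\le L$. Thus $\omega(\tau)\ge w$. ∎

By Lemma 6, $\omega$ is finite, concave, nondecreasing and upper semicontinuous, hence continuous on $[0,\infty)$. Taking $c=\infty$ in (3) shows $\omega(0)>0$. Taking $c=0$ and dilating $\phi$ shows that $\omega$ is unbounded. It is therefore strictly increasing.

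Dilation by $H=\tau^{2/5}$ gives
$$\tau^{-3/5}\omega(\tau)=\inf_\Psi\big\{L\|P_\Psi\|_2+\tau^{-4/5}\|\Psi\|_2+4\|\Psi\|_\infty\big\}.$$
So $\omega/\beta$ is nonincreasing. It diverges at zero, and by (13) its limit at infinity is at most $2^{3/5}<2$. This proves the existence of $\tau_\star$.

For the risk formula, it suffices to treat subsequences with $\tau_n\to\tau\in[0,\infty]$. The case $\tau=\infty$ is Corollary 1. From now on let $\tau<\infty$ and $h=\ell_n$, so that $nh^4=\frac12\log n$.

### Lower bound

If $\tau>0$, Theorem 2 supplies the term $r_n^2$. If $\tau=0$, that term is negligible.

For the other term, fix a nonzero feasible $\phi$, its level $c$ from (3), and $\eta\in(0,1)$. Choose $k_n\asymp1/h=n^{1/4+o(1)}$ functions
$$f_j(x)=(1-\eta)h^{3/2}\phi((x-v_j)/h)$$
with disjoint supports in $[0,1]$. Let $P_j$ be the clean sample law under $f_j$, and let $P_0$ be the law under $f=0$. We construct intermediate laws $Q_j$.

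If $c=\infty$, put $Q_j=P_j$.

If $c<\infty$, then (3) forces $\tau>0$, so $q\to\infty$. Let $Q_j$ be the product law whose $i$th factor has density $1+[f_j(x_i)z]$ relative to $N(0,1)$. The brackets denote clipping to $[-c_n,c_n]$, where $c_n=(1-\eta)ch^{3/2}$. For large $n$ this is a density, since the clipped term is small and odd.

For $\theta=f_j(x_i)$, the total variation distance between this factor and $N(\theta,1)$ is at most $\frac12\mathbb E(|\theta Z|-c_n)_++O(\theta^2)$. By (3), these distances sum to at most
$$(1-\eta+o(1))\,2\tau nh^{5/2}+O(nh^4)=(1-\eta+o(1))\,2q.$$
So in both cases, $P_j$ and $Q_j$ can be coupled within Hamming distance $2q$ with probability $1-o(1)$, uniformly in $j$.

Under $P_0$, the ratios $\Lambda_j=dQ_j/dP_0$ are independent with mean one. The first constraint in (3) gives
$$\mathbb E_0\Lambda_j^{1+\eta}\le\exp\Big\{\tfrac{\eta(1+\eta)}2(1-\eta)^2nh^4(1+o(1))\Big\}=k_n^{\eta(1+\eta)(1-\eta)^2+o(1)}.$$
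For $c=\infty$ this follows from the Gaussian moment formula. For $c<\infty$ it follows by expanding each factor to second order, since $c_n\to0$.

The von Bahr–Esseen inequality [17] states that $\mathbb E|\sum X_j|^r\le2\sum\mathbb E|X_j|^r$ for independent centered $X_j$ and $1\le r\le2$. Since $(1+\eta)(1-\eta)^2<1$, it gives
$$\mathbb E_0\Big|\frac1{k_n}\sum_j\Lambda_j-1\Big|^{1+\eta}\le2k_n^{-\eta}\big(1+\max_j\mathbb E_0\Lambda_j^{1+\eta}\big)\to0.$$
Thus the average of the $Q_j$ approaches $P_0$ in total variation.

Compose the two couplings and apply Lemma 4 to the zero function and a uniformly chosen $f_j$. This gives
$$R^*\ge(1-o(1))\tfrac14(1-\eta)^2h^3\phi(0)^2.$$
Let $\eta\downarrow0$ and take the supremum over $\phi$.

### Upper bound

Fix $\eta>0$. By (13), dilation and Lemma 6, respectively, there are smooth scores $\Psi_1,\Psi_2,\Psi_3$, with $\Psi_1$ supported in $t>0$, such that
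$$L\|P_{\Psi_1}\|_2+2\tau\|\Psi_1\|_\infty\le\beta(\tau)+\eta,\qquad\|\Psi_2\|_2+2\tau\|\Psi_2\|_\infty\le\eta,\qquad e_1+e_2\le\omega(\tau)+\eta,$$
where
$$e_1=L\|P_{\Psi_3}\|_2+2\tau\|\Psi_3\|_\infty,\qquad e_2=\|\Psi_3\|_2+2\tau\|\Psi_3\|_\infty.$$
Let all three vanish for $|t|>T_0$. Choose $\zeta>0$ with $\zeta\|P_{\Psi_j}\|_2\le\eta$ for $j=2,3$.

Call $x\le1/2$ *rough* if $x<T_0h$ or $\|f''\|_{L_2[x-T_0h,x+T_0h]}>\zeta$. Otherwise call it *flat*. At most $L^2/\zeta^2$ disjoint windows can satisfy the second condition. So the rough points form a deterministic set covered by $O(1)$ intervals of length $h$.

For a smooth score, $\xi_\Psi(x)$ has variance at most $\|\Psi\|_2^2/(nh)$ and summands of size $O(1/(nh))$. For fixed $u>0$, Bernstein's inequality gives
$$\mathbb P\big(|\xi_\Psi(x)|>uh^{3/2}\big)\le2n^{-u^2/(4\|\Psi\|_2^2)+o(1)}.$$
Also $h\xi_\Psi'=-\xi_{\partial_t\Psi}$, which is uniformly $O(h^{3/2})$ with high probability by Lemma 2. It therefore suffices to control $\xi_\Psi$ on a grid of mesh $h/\log n$. The grid has $n^{1/4+o(1)}$ points, and only $O(\log n)$ of them are needed for the rough set.

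Hence, with probability $1-o(1)$ uniformly in $f$, each $|\xi_{\Psi_j}|$ is at most $(\|\Psi_j\|_2+\eta)h^{3/2}$ everywhere, and at most $\eta h^{3/2}$ at rough points. Write $S_j=S_{\Psi_j}$. Lemma 3 now gives the following bounds for large $n$, in units of $h^{3/2}$. They hold for all admissible $\tilde y$, wherever the statistics are defined.

- At rough points, $|S_1-f|\le\beta(\tau)+3\eta$ and $|S_3-f|\le e_1+3\eta$.
- At flat points, $|S_2-f|\le4\eta$ and $|S_3-f|\le e_2+3\eta$.

Put $r=\max\{\beta(\tau),\omega(\tau)/2\}+4\eta$. For $x\ge T_0h$ and $j=1,2$, define the observable intervals
$$I_j(x)=\big\{\theta:\ |\theta-S_j(x)|\le rh^{3/2},\ \ |\theta-S_3(x)|\le(e_j+3\eta)h^{3/2}\big\}.$$
Their union has diameter at most $2rh^{3/2}$, because $e_1+e_2+6\eta\le2r$. On the event above, it contains $f(x)$.

Output the midpoint of the convex hull of this union. If the union is empty or $x<T_0h$, output $S_1(x)$. Then clip to $[-M,M]$.

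The sup-norm error is at most $rh^{3/2}$ with probability $1-o(1)$. By Lemmas 2 and 3, it is $O(h^{3/2})$ with probability $1-O(n^{-2})$, and it never exceeds $2M$. Therefore $R^*\le(r^2+o(1))h^3$. Letting $\eta\downarrow0$ proves Theorem 4. ∎
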